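# A SHORT PROOF OF THE FORMULA FOR THE SECOND-ORDER TANGENT SETS TO THE SEMIDEFINITE CONE

Claude

*Autonomous unpublished manuscript*

*Penot computed the second-order tangent set to the cone of positive semidefinite operators on a Hilbert space, at a point with closed range and in a tangent direction whose compression to the kernel of that point has closed range. We prove his theorem, including its cubic distance estimate, by completing a square twice. The proof uses no eigenvalues, no local charts and no inverses depending on a parameter. Under the same assumptions, it shows that every second-order tangent vector is realized by an explicit cubic arc lying in the cone for all parameters in $[0,1]$.*

**Keywords** Curvature term; Positive semidefinite operator; Semidefinite programming; Tangent cone; Tangent set of order two.

**Mathematics Subject Classification** 90C22; 90C46; 49J53.

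## 1. INTRODUCTION

The curvature of a semidefinite constraint enters optimality conditions through the second-order tangent sets to the cone $\mathcal S_+$ of positive semidefinite operators. The main result of Penot's article [9, Proposition 9] describes these sets in a Hilbert space, when the base point and the compression of the direction to its kernel have closed ranges. It makes three assertions: the outer and inner sets coincide, they are given by one operator inequality, and the corresponding parabolas stay within $O(t^3)$ of the cone. Our purpose is to give a simpler proof of all three under the same assumptions. In finite dimensions these assumptions hold automatically.

For matrices, the formula is older [1, 2, 10]. It is usually deduced from the second-order directional derivative of an extreme eigenvalue; see [2, Example 3.40], and [11] for such derivatives. The recent extensions to spectral sets [7] and to sets of bounded rank [12] also rest on spectral expansions. Another derivation differentiates the projection onto the cone twice [13]. The proof in [9] splits the space into three summands and controls two nested Schur complements that depend on the parameter. One can also straighten the cone by a local chart and combine a chain rule with the first-order formula; see the cone reduction of [2] and [9, Propositions 4 and 19].

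We need only one algebraic identity and the inequality $G\succeq tG$, valid for $G\succeq0$ and $0\le t\le1$. Together they bound a parabola from below by $t$ times an affine function of $t$. The same identity then takes care of the affine function.

Several ingredients are classical. Completing the square is the computation behind the Schur complement. The curves $(I+tL)^*M(I+tL)$ come from the action of the linear group by congruence [3], and related factorizations are used to study tangent cones and optimality conditions in [5, 6]. Our test vector is the usual first-order correction of an eigenvector [4]. The step that we have not found in earlier work is the reduction (6) below, which replaces both the nested Schur complements and the chart.

Section 2 contains the identity. Section 3 computes the tangent sets, the main result being Theorem 3. Section 4 recovers the curvature term of semidefinite programming. No proof relies on the works just cited.

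## 2. COMPLETING THE SQUARE

Let $Z$ be a real Hilbert space with scalar product $(\cdot\mid\cdot)$. Let $\mathcal S$ be the space of bounded symmetric operators on $Z$, with the operator norm. We write $A\succeq B$ when $A-B\in\mathcal S_+$, and $\mathcal S_+^c$ for the set of elements of $\mathcal S_+$ with closed range. Projectors are orthogonal and are viewed as operators from $Z$ into $Z$.

Let $A\in\mathcal S_+^c$ and let $P$ be the projector onto $\ker A$. Then $A$ maps $(\ker A)^\perp$ bijectively onto itself. The inverse of this map is bounded, and its extension by $0$ on $\ker A$ is the pseudoinverse $A^\dagger\in\mathcal S_+$. It satisfies $AA^\dagger=I-P$ and $A^\dagger AA^\dagger=A^\dagger$.

**Lemma 1.** *Let $A\in\mathcal S_+^c$, let $P$ be the projector onto $\ker A$, and let $B\in\mathcal S$. Set $L:=\frac12A^\dagger B(I+P)$ and $R:=L^*AL\succeq0$. Then*

$$A+t(B-PBP)+t^2R=(I+tL)^*A(I+tL)\succeq0\qquad(t\in\mathbb R),\tag{1}$$

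$$(Rz\mid z)=(A^\dagger Bz\mid Bz)\qquad(z\in\ker A).\tag{2}$$

*In particular, if $(Bz\mid z)\ge0$ for all $z\in\ker A$, then*

$$A+tB+t^2R\succeq0\qquad(t\ge0).\tag{3}$$

*Proof.* We have $AL=\frac12(I-P)B(I+P)$. Adding the adjoint gives $AL+L^*A=B-PBP$, which is (1). For $z\in\ker A$ we have $Lz=A^\dagger Bz$, whence (2). To get (3), add $tPBP\succeq0$ to (1). □

## 3. TANGENT SETS TO THE CONE $\mathcal S_+$

Let $M\in\mathcal S_+$ and $V\in\mathcal S$. The direction $V$ belongs to the *tangent cone* $T(\mathcal S_+,M)$ if $M+t_nV_n\succeq0$ for some sequences $(t_n)\to0_+$ and $(V_n)\to V$.

An operator $W\in\mathcal S$ belongs to the *second-order tangent set* $T^2(\mathcal S_+,M,V)$ if

$$M+t_nV+\tfrac12t_n^2W_n\succeq0\tag{4}$$

for some sequences $(t_n)\to0_+$ and $(W_n)\to W$. It belongs to the *second-order incident set* $T^{ii}(\mathcal S_+,M,V)$ if, for every sequence $(t_n)\to0_+$, there is a sequence $(W_n)\to W$ satisfying (4) for large $n$. Both sets are empty unless $V\in T(\mathcal S_+,M)$, so only tangent directions need be considered.

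The first-order result [9, Proposition 5] is immediate from the lemma.

**Proposition 2.** *Let $M\in\mathcal S_+^c$ and let $P$ be the projector onto $\ker M$. Then $V\in T(\mathcal S_+,M)$ if and only if $PVP\succeq0$. In that case $d(M+tV,\mathcal S_+)=O(t^2)$ as $t\to0_+$.*

*Proof.* If $M+t_nV_n\succeq0$ and $z\in\ker M$, then $(V_nz\mid z)\ge0$, and we pass to the limit. The converse and the estimate follow from (3). □

**Theorem 3.** *Let $M\in\mathcal S_+^c$, let $P$ be the projector onto $\ker M$, and let $V\in T(\mathcal S_+,M)$ be such that $C:=PVP$ has closed range. Set $N:=\ker M\cap\ker C$. For $W\in\mathcal S$ the following assertions are equivalent:*

(a) *$W\in T^2(\mathcal S_+,M,V)$;*

(b) *$(Wz\mid z)\ge2(M^\dagger Vz\mid Vz)$ for all $z\in N$;*

(c) *there is $R'\in\mathcal S_+$ such that $M+tV+\frac12t^2W+t^3R'\succeq0$ for all $t\in[0,1]$;*

(d) *$W\in T^{ii}(\mathcal S_+,M,V)$.*

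*When they hold, $d(M+tV+\frac12t^2W,\mathcal S_+)\le\|R'\|\,t^3$ for all $t\in[0,1]$.*

*Proof.* (a)⇒(b). Let $z\in N$ and $u:=M^\dagger Vz$. Then $Mz=0$, $(Vz\mid z)=(Cz\mid z)=0$, and $(Mu\mid u)=(u\mid Vz)$. Evaluating the quadratic form of (4) at $z_n:=z-t_nu$ and dividing by $t_n^2$, we obtain

$$\tfrac12(W_nz_n\mid z_n)-(u\mid Vz)+t_n(Vu\mid u)\ge0.\tag{5}$$

In the limit this is (b).

(b)⇒(c). Let $R$ be given by Lemma 1 for the pair $(M,V)$. By (1), $G_t:=M+t(V-C)+t^2R\succeq0$. Hence, for $t\in[0,1]$,

$$G_t\succeq tG_t\succeq tM+t^2(V-C).$$

Adding $tC+t^2(\frac12W-R)$ to the two outer terms gives

$$M+tV+\tfrac12t^2W\succeq t(A+tB),\qquad A:=M+C,\quad B:=\tfrac12W-R+V-C.\tag{6}$$

The operator $A$ acts as $M$ on $(\ker M)^\perp$ and as $C\succeq0$ on $\ker M$. It is therefore positive semidefinite, its kernel is $N$, and its range is closed, being the orthogonal sum of the ranges of $M$ and $C$. For $z\in N$ we have $((V-C)z\mid z)=0$, so (2) and (b) yield

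$$(Bz\mid z)=\tfrac12(Wz\mid z)-(M^\dagger Vz\mid Vz)\ge0.$$

Thus (3) applies to the pair $(A,B)$ and provides $R'\succeq0$ with $A+tB\succeq-t^2R'$ for $t\ge0$. Substituting this in (6) gives (c).

Finally, (c) gives the distance estimate, and it gives (d) with $W_n:=W+2t_nR'$. The implication (d)⇒(a) is trivial. □

**Remark.** Let $A_0$ be the restriction of $M$ to $X:=(\ker M)^\perp$, let $F:N\to X$ be the corresponding block of $V$, and let $K$ be the compression of $W$ to $N$. Then (b) reads

$$K\succeq2F^*A_0^{-1}F,$$

which is the condition of [9, Proposition 9]. In that article the subspace $N$ is written $\operatorname{Ker}M_0\cap\operatorname{Ker}V$. The block matrices displayed there show that the kernel of the compression of $V$ is meant, since otherwise $F$ would always vanish.

**Remark.** The arc in (c) is explicit. Let $Q$ be the projector onto $N$ and let $L':=\frac12A^\dagger B(I+Q)$. Then $R'=L'^*AL'$, and the proof of (b)⇒(c) amounts to the single identity

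$$\begin{aligned}M+tV+\tfrac12t^2W+t^3R'={}&(1-t)(I+tL)^*M(I+tL)+t(I+tL')^*A(I+tL')\\&+t^2QBQ+t^3L^*ML,\end{aligned}$$

where $L:=\frac12M^\dagger V(I+P)$. Under (b), all four terms on the right are positive semidefinite for $t\in[0,1]$.

**Example.** The exponent $3$ cannot be improved. On $\mathbb R^2$, define $M,V,W$ by

$$M+tV+\tfrac12t^2W=\begin{pmatrix}1-t&t\\t&t^2\end{pmatrix}.$$

Condition (b) holds with equality. The determinant is $-t^3$ and the larger eigenvalue tends to $1$, so the distance to $\mathcal S_+$ is equivalent to $t^3$.

The companion result [9, Proposition 11] also follows. It concerns the *augmented second-order tangent cone* $\widehat T^2(\mathcal S_+,M,V)$ of [8]. A pair $(W,r)\in\mathcal S\times\mathbb R_+$ belongs to this cone if there are $(W_n)\to W$ and positive sequences $(t_n)\to0$, $(r_n)\to r$ such that $t_n/r_n\to0$ and (4) holds with $W_n/r_n$ in place of $W_n$.

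**Corollary 4.** *Under the assumptions of Theorem 3, a pair $(W,r)\in\mathcal S\times\mathbb R_+$ belongs to $\widehat T^2(\mathcal S_+,M,V)$ if and only if $(Wz\mid z)\ge2r(M^\dagger Vz\mid Vz)$ for all $z\in N$.*

*Proof.* For necessity, write (5) for $W_n/r_n$, multiply by $r_n$ and pass to the limit.

Conversely, set $r_n:=r+1/n$ and $U_n:=W+(2/n)VM^\dagger V$. Then $U_n/r_n$ satisfies (b); let $R_n'$ be the operator given by (c). Choose $t_n>0$ so small that $t_n$, $t_n/r_n$ and $t_nr_n\|R_n'\|$ are at most $1/n$. Then $W_n:=U_n+2t_nr_nR_n'$ has the required properties. □

## 4. THE CURVATURE TERM IN SEMIDEFINITE PROGRAMMING

Consider the problem of minimizing $f(x)$ subject to $g(x)\succeq0$, where $f$ and $g$ are twice differentiable. Let $a$ be a feasible point, let $v$ be a critical direction at $a$, and set $M:=g(a)$ and $V:=g'(a)v$. A Lagrange multiplier is a continuous linear form $y$ on $\mathcal S$ that is nonpositive on $\mathcal S_+$ and satisfies $\langle y,M\rangle=0$ and $f'(a)+y\circ g'(a)=0$. Since $f'(a)v=0$, it also satisfies $\langle y,V\rangle=0$.

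The second-order conditions of [1, 2, 9] compare the Hessian of the Lagrangian with the supremum of $y$ over $T^2(\mathcal S_+,M,V)$. The known value of this supremum (see [2, 10] and the conclusion of [9]) can be read off from Lemma 1 and Theorem 3.

**Proposition 5.** *Let $M$ and $V$ be as in Theorem 3. Let $y\in\mathcal S^*$ be nonpositive on $\mathcal S_+$, with $\langle y,M\rangle=\langle y,V\rangle=0$. Then*

$$\max\{\langle y,W\rangle:W\in T^2(\mathcal S_+,M,V)\}=2\langle y,VM^\dagger V\rangle.$$

*Proof.* Suppose $A\in\mathcal S_+^c$ satisfies $\langle y,A\rangle=0$, and let $P_A$ be the projector onto its kernel. Applying $y$ to (1) and letting $t$ tend to $0$ from both sides, we get

$$\langle y,B\rangle=\langle y,P_ABP_A\rangle\qquad(B\in\mathcal S).\tag{7}$$

Taking $A=M$ and $B=V$ gives $\langle y,C\rangle=0$. Hence (7) also applies to $A=M+C$, for which $P_A$ is the projector $Q$ onto $N$. If $W\in T^2(\mathcal S_+,M,V)$, then (b) gives

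$$\langle y,W-2VM^\dagger V\rangle=\langle y,Q(W-2VM^\dagger V)Q\rangle\le0.$$

Equality holds for $W=2VM^\dagger V$, which satisfies (b). □

**Conclusion.** Under the two closed range assumptions, inequality (6) reduces the second-order problem at $M$ to the first-order problem at $M+C$. By Theorem 3 and Proposition 2, the result can be written

$$T^2(\mathcal S_+,M,V)=T^{ii}(\mathcal S_+,M,V)=2VM^\dagger V+T(\mathcal S_+,M+C).$$
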